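# On Updating Optimal Array Decompositions in Subquadratic Time, with Applications in Learning Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online version of the problem OAD$(k,n)$.

> An array grows by $n$ insertions at arbitrary positions. After each insertion, cut it into at most $k$ blocks and give each block one of $m$ types, such that the total loss of the elements is minimum.

Birkendorf's DYN-tree spends time $O(m^3k^2\log n)$ per insertion. We ask whether the factor $k^2$ is needed if, as in learning by minimum disagreement, each single element has a small loss. It is not. For integer losses between $0$ and $W$, we maintain an exact optimum in expected amortized time $\tilde O(\sqrt W\,m^{2.686}k^{3/2})$, and deterministically with an extra factor $(mk)^\varepsilon$. The main tool is a simple algorithm for (min,+) products whose inputs may all change slightly in every step. It also speeds up the construction of optimal decision trees of depth two.

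We prove two limits, both for three types. Under the Strong Exponential Time Hypothesis, time $k^{1-\varepsilon}$ per insertion is impossible even for the 0-1 loss. For polynomially large losses, time $\tilde O(k^{3/2})$ would yield an $\tilde O(N^{7/4})$ algorithm for general (min,+) convolution.

## 1 Introduction

Our subject is the *Optimal Array Decomposition* problem OAD$(k,n)$ of Birkendorf [7].

> Given an array $A=(a_1,\dots,a_n)$, types $T=\{0,\dots,m-1\}$ and a loss function $\ell$, choose types $t_1,\dots,t_n$ with at most $k-1$ changes such that $\sum_i \ell(t_i,a_i)$ is minimum.

Here a *change* is a pair of neighbours with different types. In the *online* problem, the elements arrive one by one at arbitrary positions. After each arrival, the minimum loss and an optimal list of blocks are required.

For example, let the array be a sorted sample of labelled points on the real line, and let $\ell$ count misclassifications. Then the task is to keep a hypothesis with $k$ intervals and minimum training error while the sample grows.

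The DYN-tree of [7], which extends a structure of Auer, Holte and Maass [4], takes time $O(m^3k^2\log n)$ per insertion. Each node holds a table of optimal losses, and the tables along one path are recomputed by (min,+) convolutions of length $k$. In the example, however, a new point moves each table entry by at most one. So we ask:

*Does one new example really force us to pay for a whole convolution?*

For two types, the optimum is convex in the number of intervals of one type, and much faster greedy methods apply (see [12]). This structure is lost with a third type, so our concern is $m\ge3$. We know of no later work on this online problem. For fixed $m$ and bounded losses, one can plug later convolution algorithms into the DYN-tree, with the following results.

- The general algorithm of Alman and Vassilevska Williams [2] lowers the exponent of $k$ to a number very close to $2$.
- The tables are monotone, with entries of order $n$. The monotone convolution of Chi, Duan, Xie and Zhang [10], in the form given in [8], takes time $\tilde O(k\sqrt n)$. This gains nothing for samples of size $n\ge k^2$.
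- Hajiaghayi, Mittal and Seddighin report in [13, Section 1] a dynamic convolution with time $\tilde O(k^{21/22})$ for changing *one* entry by $\pm1$. An insertion may change all entries, which leads to $\tilde O(k^{43/22})$.

We obtain $\tilde O(k^{3/2})$ for every sample size, and we lower the exponent of $m$ as well.

In Section 2, we describe the algorithm DRIFT for slowly changing (min,+) products. It counts sums modulo a prime by polynomial multiplication, encoded as in [3], and subtracts the false positives. This principle is known from [9, 10, 14]. Our difficulty is that the false positives change in every step. We track them by scheduled inspections, in the spirit of kinetic data structures [5].

In Section 3, we build DRIFT into the DYN-tree and reach the main result, Theorem 7.

In Section 4, we apply it to intervals with several classes, to piecewise constant functions, and to decision trees.

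In Section 5, we prove the two limits. For bounded losses, they place the best exponent of $k$ between $1$ (conditionally) and $3/2$. We do not close this gap.

We use a word RAM with words of logarithmic length. The notation $\tilde O$ hides factors polylogarithmic in the sizes and in the numbers involved. We fix $\omega$ such that $m\times m$ matrices can be multiplied with $O(m^\omega)$ operations; $\omega=2.372$ is admissible.

## 2 The Algorithm DRIFT

An *index* is a triple $\alpha=(x,j,y)$ with $x,y\in T$ and $0\le j<k$, where $x=y$ if $j=0$. A *table* assigns an integer to each index. A *term* $\tau$ of $\alpha$ is a pair of indices $(x,i,z)$, $(z,j-i,y)$. For tables $X$ and $Y$, its *value* is
$$v(\tau)=X(x,i,z)+Y(z,j-i,y).$$
The *product* $X\star Y$ assigns to each index the least value of its terms. Every index has a term, since we may take $i=0$ and $z=x$.

Put
$$M=m^3k^2,\qquad B=m^\omega k .$$
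There are at most $M$ terms, so a product can be evaluated directly in time $O(M)$. Counting modulo a small number is cheaper.

**Lemma 1.** *For an integer $p\geq1$, let $C(\alpha,r)$ be the number of terms of $\alpha$ with $v(\tau)\equiv r \pmod p$. All these numbers can be computed in time $\tilde O(Bp)$.*

**Proof:** Form the $m\times m$ matrix whose entry $(x,z)$ is the polynomial $\sum_i \xi^i\eta^{X(x,i,z)\bmod p}$, and do the same for $Y$. In entry $(x,y)$ of the matrix product, the coefficients of $\xi^j\eta^r$ and $\xi^j\eta^{r+p}$ add up to $C((x,j,y),r)$. The product takes $O(m^\omega)$ operations on polynomials with $O(kp)$ coefficients. Each costs $\tilde O(kp)$ with the fast Fourier transform. ■

Now let pairs of tables $(X_0,Y_0),(X_1,Y_1),\dots$ with entries in $\{0,\dots,U\}$ be presented one after another. We say that they have *drift* $W$ if no entry changes by more than $W$ in one step. We have to output $Z_s=X_s\star Y_s$ before seeing the next pair. Our goal for the time per step is
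$$Q=\sqrt{MBW}=\sqrt W\,m^{(3+\omega)/2}k^{3/2}.$$
If $W>M/B$, then $Q>M$ and direct evaluation suffices. So assume $1\le W\le M/B$, and put
$$H=\Big\lceil\sqrt{M/(BW)}\Big\rceil,\qquad P=16WH .$$
Then $M\le HQ$ and $BP=O(Q)$.

Let $v_s(\tau)$ be the value of a term $\tau$ of $\alpha$ in step $s\ge1$. Its *excess* is
$$e_s(\tau)=v_s(\tau)-Z_{s-1}(\alpha).$$
It can be computed in constant time as soon as step $s$ begins. Values move by at most $2W$ per step, and hence so do their minima. Therefore
$$-2W\le\min_{\tau\text{ of }\alpha}e_s(\tau)\le2W,\qquad |e_{s+1}(\tau)-e_s(\tau)|\le4W. \tag{1}$$

DRIFT evaluates $Z_0$ directly and then works in *phases* of $H$ steps. A term is *far* if its excess in the first step of the phase is larger than $P/2$, and *near* otherwise. By (1), an excess moves by less than $4WH=P/4$ within a phase. Thus, throughout the phase,
$$e_s(\tau)>P/4\ \text{ for far terms},\qquad -2W\le e_s(\tau)<3P/4\ \text{ for near terms}. \tag{2}$$

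Each phase uses a fresh random prime $p\in[P,2P]$. Let $D_s(\tau)$ be the distance from $e_s(\tau)$ to the nearest multiple of $p$. A far term can be mistaken for a minimum only if this distance is small. If it is large, the term can safely be ignored for a proportional number of steps. Fig. 1 shows the resulting algorithm.

```
(* One phase, consisting of the steps s1, ..., s1+H-1 *)
choose a prime p in [P, 2P] uniformly at random;
LIST(s1) ← all far terms;  all other lists are empty;
for s = s1 to s1+H-1 do
    compute the counters C(α, r) for X_s, Y_s and p;      (* Lemma 1 *)
    foreach term τ in LIST(s), with index α, do           (* inspection *)
        decrease C(α, v_s(τ) mod p) by 1;
        g ← max{1, floor(D_s(τ) / (8W))};
        if s+g < s1+H then add τ to LIST(s+g); fi;
    od;
    foreach index α do
        Z_s(α) ← the least z with |z - Z_{s-1}(α)| ≤ 2W
                 and C(α, z mod p) > 0;
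    od;
od;
```

**Fig. 1.** The algorithm DRIFT.

**Lemma 2.** *For every choice of the primes, DRIFT computes $Z_s=X_s\star Y_s$.*

**Proof:** By induction, $Z_{s-1}$ is correct. Let $z=Z_{s-1}(\alpha)+d$ with $|d|\le2W$. We claim that, after the inspections of step $s$, the counter $C(\alpha,z\bmod p)$ is the number of terms of $\alpha$ with excess exactly $d$. The lemma then follows from (1).

Initially, it counts the terms with $e_s(\tau)\equiv d\pmod p$. For a near term, (2) and $2W\le P/8$ give $|e_s(\tau)-d|<p$, so the congruence is an equality. A far term never has excess $d$. It remains to show that every far term with $D_s(\tau)\le2W$ is inspected in step $s$.

Suppose a far term is not inspected in step $s$. Let its last inspection have been in step $s'$, with distance $D$ and delay $g>s-s'\ge1$. Then $g=\lfloor D/(8W)\rfloor\ge2$. By (1),
$$D_s(\tau)\ge D-4W(s-s')>D/2\ge8W. \qquad ■$$

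**Lemma 3.** *The expected number of inspections of a far term in one phase is $O(\log P\,\log U)$.*

**Proof:** Take an inspection of $\tau$ other than the last one, in step $s'$, with distance $D$ and delay $g$. We have $D<8W(g+1)\le16Wg$. For the $g$ steps $s'\le s<s'+g$, it follows from (1) that $W+D_s(\tau)\le20Wg$. These ranges of steps are disjoint for different inspections. Hence the number of inspections is at most
$$1+\sum_{s\text{ in the phase}}\frac{20W}{W+D_s(\tau)}. \tag{3}$$

By Lemma 2, the outputs do not depend on the primes. So the excesses do not depend on them either, even if each input is chosen after seeing the earlier outputs.

If $D_s(\tau)\le P/4$, then $p$ divides $e_s(\tau)-d$ for an integer $d$ with $|d|=D_s(\tau)$. By (2), each number $e_s(\tau)-d$ with $|d|\le P/4$ lies between $1$ and $4U$. It has at most $\log_P(4U)$ prime factors in $[P,2P]$, and this interval contains $\Omega(P/\log P)$ primes. So $p$ divides it with probability $O(\log U/P)$. Therefore
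$$\mathbf E\,\frac{W}{W+D_s(\tau)}\le\frac{4W}{P}+O\Big(\frac{\log U}{P}\Big)\sum_{|d|\le P/4}\frac{W}{W+|d|}=O\Big(\frac{W\log P\log U}{P}\Big).$$
The sum in (3) has $H=P/(16W)$ summands. ■

Thus all inspections of a phase cost $\tilde O(M)$ in expectation, as does the listing of its far terms. The remaining work is $\tilde O(BP)=\tilde O(Q)$ per step. Since $S$ steps meet at most $1+S/H$ phases and $M/H\le Q$, we have proved

**Theorem 4.** *For tables with drift $W$, DRIFT computes $Z_0,\dots,Z_S$ online and without error in expected time $\tilde O(M+SQ)$.*

Randomness can be avoided at a small price. As in [11], we replace the random prime by several small primes chosen greedily. Since the tables move, we renew these primes on different time scales.

Fix a constant $J$ and put $R=\lceil H^{1/J}\rceil+2$, so that $R\ge3$ and $H\le R^J=O(H)$. A phase now has $R^J$ steps, numbered from $0$. For the current step $s$ and $0\le j\le J$, let $s_j$ be the last multiple of $R^j$ not exceeding $s$, and let $u_j=WR^j$. For a term $\tau=(\alpha',\alpha'')$ of $\alpha$, define the rounded excess
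$$\rho_j(\tau)=\lfloor X_{s_j}(\alpha')/u_j\rfloor+\lfloor Y_{s_j}(\alpha'')/u_j\rfloor-\lfloor Z_{s_j-1}(\alpha)/u_j\rfloor .$$
Then $e_{s_j}/u_j-2<\rho_j<e_{s_j}/u_j+1$, and in particular $\rho_j\ge-3$. Put $I=\{-3,\dots,9\}$. From (1) we get three implications.

- (a) If $e_s\le2W$, then $e_{s_j}<4u_j$, and so $\rho_j\in I$, for all $j$.
- (b) If $\rho_{j+1}\in I$, then $e_{s_j}<15u_{j+1}$, and so $\rho_j\le15R$.
- (c) If $\rho_{j+1}\notin I$, then $e_{s_j}>5u_{j+1}$, and so $\rho_j>5R-2$ and $\rho_j\notin I$.

For each $j<J$ we use a prime $q_j\in[20R,40R]$. A term *passes test $j$* if $\rho_j$ is congruent modulo $q_j$ to an element of $I$. Let $F_J$ be the list of terms with $\rho_J\notin I$, and let $F_j$ consist of the terms in $F_{j+1}$ that pass test $j$.

Whenever $R^j$ divides $s$, we recompute $F_j$, treating larger $j$ first. For $j<J$, we try all primes $q_j$ and keep the one with the shortest list. By (c), each term of $F_{j+1}$ has $\rho_j\notin I$, so it passes for only an $O(\log U/R)$ fraction of the primes. Hence $|F_j|=\tilde O(MR^{j-J})$.

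Consider a term that passes all tests. If it lies in $F_J$, then it lies in $F_0$. Otherwise (b) and $q_j>15R+3$ show, by downward induction, that $\rho_j\in I$ for all $j$. In that case $\rho_0\le9$ gives $-2W\le e_s<11W$. By (a), all minimizing terms are of this second kind.

We now apply the proof of Lemma 1 with modulus $13W$ and with one further variable for each $q_j$, whose exponents are the rounded entries modulo $q_j$. In time $\tilde O(BWR^J)=\tilde O(Q)$, this counts the terms that pass all tests, by index and by value modulo $13W$. We subtract the terms of $F_0$. For the remaining terms, the residue determines the excess, so we can read off $Z_s$.

For $j<J$, the list $F_j$ is recomputed at most $1+S/R^j$ times, each time at cost $\tilde O(R|F_{j+1}|+R)=\tilde O(MR^{j+2-J})$. The list $F_J$ costs $O(M)$ per phase. The total is $\tilde O(R^2(M+SQ))$. Finally, $H^2\le4mk$ gives $R^2=O((mk)^{1/J})$. With $J\ge1/\varepsilon$, this yields

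**Theorem 5.** *For every fixed $\varepsilon>0$, the task of Theorem 4 can be solved deterministically in time $\tilde O((mk)^\varepsilon(M+SQ))$.*

## 3 Building DRIFT into the DYN-Tree

Let all losses lie in $\{0,\dots,W\}$. For an array $A=(a_1,\dots,a_w)$ and an index $(x,j,y)$, let $L_A(x,j,y)$ be the least loss of an assignment $t_1,\dots,t_w$ such that the sequence
$$x,\ t_1,\dots,t_w,\ y$$
has at most $j$ changes. Unlike in [7], the types $x$ and $y$ belong to imaginary neighbours of $A$ and not to its border elements. This makes the drift small even for insertions at the border.

**Lemma 6.**
1. *The minimum loss of OAD$(k,w)$ on $A$ is $\min_{x,y}L_A(x,k-1,y)$.*
2. *For a concatenation, $L_{AA'}=L_A\star L_{A'}$.*
3. *Inserting an element into $A$, or replacing an element, changes each entry of $L_A$ by at most $W$.*

**Proof:** Deleting a member of a sequence never increases the number of changes, and doubling a member preserves it.

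For part 1, delete $x$ and $y$, or conversely choose $x=t_1$ and $y=t_w$.

For part 2, sequences $x,\dots,z$ for $A$ and $z,\dots,y$ for $A'$ combine, after deleting both copies of $z$, to a sequence for $AA'$. Conversely, split a sequence for $AA'$ by letting $z$ be the type of the last element of $A$.

For part 3, a new element can copy the type to its left at a loss of at most $W$. Deleting it again increases neither the loss nor the number of changes. A replacement alters the loss of every assignment by at most $W$. ■

If $W>M/B$, the original DYN-tree already needs only time $\tilde O(Q)$ per step. So assume again that $W\le M/B$.

We store the array in the leaves of a binary tree. A node $v$ holds its number $w(v)$ of leaves and the table of its subarray. The table of a leaf is written down in time $O(m^2k)$. An inner node computes its table from those of its children in one of two ways.

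- While $w(v)\le H$, all terms have values in $\{0,\dots,HW\}$. We apply Lemma 1 with $p=HW+1$, which takes time $\tilde O(Q)$.
- As soon as $w(v)>H$, the node starts its own copy of DRIFT. This copy advances by one step whenever an element is inserted below $v$. By Lemma 6, its inputs have drift $W$.

An insertion replaces a leaf by a node with two leaves and updates the tables on the path to the root.

We keep the tree balanced by partial rebuilding [15]. If some node has a child containing more than $3/4$ of its leaves, we take the highest such node and replace its subtree by a perfectly balanced one made of new nodes. The depth is then always $O(\log n)$. A table depends only on its subarray, so rebuilding does not disturb the copies of DRIFT at the ancestors. The shape of the tree does not depend on the random primes.

For the running time, let $w^*(v)$ be the number of leaves of $v$ when it is discarded or the process ends. The node is updated at most $w^*(v)$ times. It pays the initial cost $\tilde O(M)=\tilde O(HQ)$ of Theorem 4 only if $w^*(v)>H$. Its total expected cost is therefore $\tilde O(Q\,w^*(v))$.

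When a node is created, each child has at most $2/3$ of its leaves. If it triggers a rebuilding at size $w$, it has thus received more than $w/4$ insertions. Each insertion passes $O(\log n)$ nodes, so the rebuilt subtrees have $O(n\log n)$ leaves in total. The sizes of all nodes at their creation therefore sum to $O(n\log^2n)$, and the insertions add $O(n\log n)$ to this sum. Hence $\sum_v w^*(v)=O(n\log^2n)$, and all tables are maintained in expected time $\tilde O(Qn)$.

An optimal decomposition is found by backtracking from the root. At a node with index $(x,j,y)$ and $j\ge1$, we scan the $O(mj)$ terms for a minimizing one and continue in both children. If $j=0$, the whole subarray gets type $x$. On each level the budgets $j$ sum to less than $k$, so this takes time $O(mk\log n)$. We arrive at our main result.

**Theorem 7.** *For $m$ types and losses in $\{0,\dots,W\}$, the online OAD$(k,n)$ problem can be solved exactly in expected time*
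$$\tilde O\big(\sqrt W\;m^{(3+\omega)/2}\,k^{3/2}\,n\big).$$
*For every fixed $\varepsilon>0$, it can be solved deterministically within $(mk)^\varepsilon$ times this bound.*

The same bound holds for any sequence of $n$ insertions, replacements and deletions. A replacement is one more step for $O(\log n)$ nodes. A deleted element is replaced by one with loss zero for all types.

## 4 Applications in Agnostic Learning

As in [7], we assume that sample points have distinct coordinates.

Our first application is learning intervals with $m$ classes. A hypothesis cuts the real line into at most $k$ intervals and predicts one class on each. Minimum disagreement is OAD on the sorted sample with $W=1$.

**Corollary 8.** *While $n$ examples arrive in any order, a hypothesis with at most $k$ intervals and minimum training error can be maintained in expected total time $\tilde O(m^{2.686}k^{3/2}n)$.*

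The second concerns function learning. Let the labels and the $m$ permitted function values be integers in $\{0,\dots,Y\}$. Then $W=Y$ for the linear loss and $W=Y^2$ for the quadratic loss.

**Corollary 9.** *An optimal piecewise constant function with at most $k$ pieces can be maintained within $\sqrt Y$ times the bound of Corollary 8 for the linear loss, and within $Y$ times that bound for the quadratic loss.*

The third application is an offline problem. For examples with $d$ real attributes, Auer, Holte and Maass [4] consider decision trees of depth two. The root compares one attribute with a threshold. Each of its two children cuts the range of some attribute into at most $k$ intervals, labelled with classes. For a fixed number of classes, their algorithm T2 finds a tree with minimum training error in time $O(d^2k^2n\log n)$.

For each ordered pair of attributes, we insert the examples in increasing order of the first attribute into an array sorted by the second. We repeat this in decreasing order. These $2d^2$ online runs give the least error on both sides of every possible root test, for every attribute used by the child. The two sides are optimized independently. This gives

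**Corollary 10.** *A decision tree of this kind with minimum training error can be found in expected time $\tilde O(d^2m^{2.686}k^{3/2}n)$.*

## 5 Lower Bounds for Three Types

In this section, $T=\{0,1,2\}$. A *point* $(c,w)$ has a label $c\in T$ and a weight $w$. Its loss is $0$ under type $c$ and $w$ otherwise. Unit weights give the setting of Corollary 8. Our reductions use only the minimum loss after each insertion.

We first show that three types can express an allocation problem with arbitrary costs. For functions $f_g:\{0,\dots,u_g\}\to\{0,\dots,V\}$, $1\le g\le r$, and an integer $K\geq0$, let
$$\Phi=\min\Big\{\sum_g f_g(i_g)\ :\ \sum_g i_g=K\Big\}.$$
Put $\lambda=2V+1$, $h=4\lambda$ and $k=K+2r$.

A *column* is an array element with three prescribed losses. We represent a function $f$ on $\{0,\dots,u\}$ by a *segment* of $u+2$ columns.

- In column $0$, type $0$ has loss $0$.
- In column $i$, for $1\le i\le u$, type $i\bmod2$ has loss $0$, and type $2$ has loss $\lambda+f(i-1)-f(i)$.
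- In column $u+1$, type $2$ has loss $f(u)$.

All other entries are *forbidden* and have loss $h$. We concatenate the segments of $f_1,\dots,f_r$ and put $\Lambda=\lambda(\sum_g u_g-K)$.

**Lemma 11.** *Let $0\le\theta\le V$. If $\Phi\le\theta$, then some assignment with exactly $k-1$ changes has loss at most $\Lambda+\theta$. If some assignment with at most $k-1$ changes has loss at most $\Lambda+\theta$, then $\Phi\le\theta$.*

**Proof:** Call an assignment *regular* if, in each segment $g$, it alternates between types $0$ and $1$ on columns $0,\dots,i_g$, starting with $0$, and uses type $2$ afterwards. It has $\sum_g i_g+2r-1$ changes and loss $\sum_g(\lambda(u_g-i_g)+f_g(i_g))$. This proves the first statement.

Let the *cost* of an assignment be its loss plus $\lambda$ times its number of changes. Put $c_0=\Lambda+\lambda(k-1)$. A regular assignment has cost $c_0+\sum_g f_g(i_g)$. We claim that every other assignment has cost larger than $c_0+V$.

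Suppose first that no forbidden entry is used. Then each of the columns $1,\dots,u$ of a segment contributes $\lambda$: it either has type $2$ or is entered by a change. The $r-1$ borders between segments contribute $\lambda$ each. What remains is due to the maximal runs of type $2$, each entered by a change.

The last run of a segment, starting in column $i+1$, contributes a further $\lambda+f(i)$. Together with the previous contributions, these runs give at least $c_0$. An irregular assignment has an additional run, on columns $i+1,\dots,i'$ with $i'\le u$. It contributes a further $\lambda+f(i)-f(i')>V$.

If a forbidden entry is used, replace it by a permitted one. This creates at most two changes, so the cost drops by at least $h-(\lambda+V)-2\lambda>V$. After all such replacements the cost is still at least $c_0$. The claim follows.

The assignment in the second statement has cost at most $c_0+\theta$. So it is regular, with $\sum_g f_g(i_g)\le\theta$. With fewer than $k-1$ changes, its cost would be at most $c_0+\theta-\lambda<c_0$, which is impossible. Hence $\sum_g i_g=K$. ■

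A *modification* adds a constant to one function on an interval of arguments, keeping its values in $\{0,\dots,V\}$. It alters at most two columns. We next simulate columns and modifications by inserting points.

**Lemma 12.** *An online algorithm for points and $k=K+2r$ blocks can answer all tests "$\Phi\le\theta$?", $0\le\theta\le V$, under modifications. It needs $O(\sum_g(u_g+1))$ initial insertions and $O(1)$ insertions per modification, with weights at most $h$. With unit weights, the numbers of insertions grow by a factor of at most $h$.*

**Proof:** Let the *gain* $\gamma(t)$ of a column be $h$ minus its loss under type $t$. Represent the column by the word $(0,\gamma(0))(1,\gamma(1))(2,\gamma(2))$. Between consecutive words, put the separator
$$(0,h)(1,h)(2,h)(2,h)(1,h)(0,h).$$
To alter a column, append to its word the three points $(t,h-\gamma(t))$, followed by the three points for the new gains. Thus every word consists of pieces in which all labels have weight exactly $h$, followed by the current gains. For unit weights, replace each point $(c,w)$ by $w$ copies of $(c,1)$.

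For a gap $\pi$ between points, let $S_t(\pi)$ be the weight of label $t$ to its left. Suppose an assignment has block types $t_0,\dots,t_j$ and changes at the gaps $\pi_1,\dots,\pi_j$. Its gain, that is, the correctly classified weight, is
$$S_{t_j}(\mathrm{end})+\sum_{i=1}^j\big(S_{t_{i-1}}(\pi_i)-S_{t_i}(\pi_i)\big). \tag{4}$$
The same formula holds for the columns, even with empty blocks, if we use the total gains $G_t(c)$ of the first $c$ columns. Moreover, $S_t(\mathrm{end})=G_t(\mathrm{end})+\beta$ for a known number $\beta$ that does not depend on $t$.

Let $c(\pi)$ be the number of words lying completely to the left of $\pi$. In any prefix of a word or separator, the weights of two labels differ by at most $h$. Hence
$$S_x(\pi)-S_y(\pi)\le G_x(c(\pi))-G_y(c(\pi))+h .$$
For each ordered pair $x\ne y$, equality holds at some gap inside every separator.

By (4), an assignment of the points with at most $k-1$ changes therefore yields one of the columns, with no more changes, whose gain is smaller by at most $\beta+h(k-1)$. Conversely, an assignment of the columns with exactly $k-1$ changes yields one of the points, with $k-1$ changes, whose gain is larger by exactly $\beta+h(k-1)$.

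Let $\bar c$ be the number of columns. By Lemma 11, we have $\Phi\le\theta$ if and only if the optimal gain of the points is at least $h\bar c-\Lambda-\theta+\beta+h(k-1)$. ■

For the first bound we use *Orthogonal Vectors*: given two sets of $N$ vectors in $\{0,1\}^d$, $d=\lceil\log^2N\rceil$, is some vector of the first set orthogonal to some vector of the second? By Williams [17], an $O(N^{2-\delta})$ algorithm with $\delta>0$ would refute the Strong Exponential Time Hypothesis (SETH). We take SETH to cover randomized algorithms.

**Theorem 13.** *Assume SETH, and fix $\varepsilon>0$ and $\kappa>1$. No algorithm solves the online problem for three labels, unit weights and $n=\lceil k^\kappa\rceil$ in time $O(k^{1-\varepsilon}n)$. This holds even if all insertions are known in advance.*

**Proof:** We may assume $\varepsilon\le1$. Split the first set into groups of at most $\nu=\lceil N^{1/(2\kappa)}\rceil$ vectors, and fix one group.

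We encode its vectors by Behrend's construction [6], which is used for a similar purpose in [1]. Choose a constant integer $\mu>2$ with $\mu/(\mu-2)\le1+\varepsilon/2$, and let $q=\lceil(\mu\nu)^{1/(\mu-2)}\rceil$. At least $q^\mu/(\mu q^2)\ge\nu$ members of $\{0,\dots,q-1\}^\mu$ have the same Euclidean norm. Read them as numbers in base $dq$, and give each vector $a$ of the group its own such number $x(a)$. These numbers are smaller than
$$\Gamma=(dq)^\mu\le\nu^{1+\varepsilon/2+o(1)}.$$
A sum of $d$ of them causes no carries. By the strict convexity of the Euclidean ball,
$$x(a^1)+\dots+x(a^d)=d\,x(a^0)\quad\text{implies}\quad a^0=a^1=\dots=a^d. \tag{5}$$

For a vector $b$ of the second set, with $|b|$ ones, we define $r=d+2$ functions with $V=2$. Square brackets denote truth values.

- For $1\le g\le d$, $\sigma\in\{0,1\}$ and $0\le y<\Gamma$, let
$$f_g(\sigma\Gamma+y)=[\sigma\ne b_g]+[\text{no }a\text{ in the group has }x(a)=y\text{ and }a_g\sigma=0].$$
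- On $\{0,\dots,d\Gamma\}$, let $f_{d+1}$ be $0$ at the numbers $d(\Gamma-x(a))$ and $1$ elsewhere.
- On $\{0,\dots,d\Gamma\}$, let $f_{d+2}$ be $0$ at $(d-|b|)\Gamma$ and $1$ elsewhere.

Let $K=2d\Gamma$. Then $\Phi=0$ if and only if the equation in (5) has a solution with $a^g_g\,b_g=0$ for all $1\le g\le d$. By (5), this says that the group contains a vector orthogonal to $b$.

We have $\nu\le k\le\nu^{1+\varepsilon/2+o(1)}$, and so $n\le N$ for large $N$. By Lemma 12, the set-up takes $O(k)=o(n)$ insertions of unit weight. Passing to another vector $b$ takes $O(d)$ modifications. One online run therefore tests $\Omega(n/d)$ vectors against the group, and $O((N/\nu)(dN/n))$ runs test all pairs. Their total time is
$$O\big(dN^2k^{1-\varepsilon}/\nu\big)\le N^2\nu^{-\varepsilon/2+o(1)},$$
which contradicts SETH. If the algorithm has bounded error, each run is repeated $O(\log N)$ times. ■

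The second bound explains why Theorem 7 restricts the size of the losses. The *(min,+) convolution* of $(a_i)_{0\le i<N}$ and $(b_j)_{0\le j<N}$ consists of the numbers $\min_{i+j=l}(a_i+b_j)$.

**Theorem 14.** *Let $0<\varepsilon\le1$. Suppose the online problem for three labels and polynomially bounded integer weights can be solved in time $\tilde O(k^{2-\varepsilon}n)$. Then the (min,+) convolution of two sequences of $N$ polynomially bounded integers can be computed in time $\tilde O(N^{2-\varepsilon/2})$.*

**Proof:** We use the block and deletion method of [16]. After shifting and padding, $N=u^2$ and all entries lie in $\{0,\dots,E\}$. By simultaneous binary search, it suffices to solve $O(\log E)$ instances of the following task: given thresholds $c_l\in\{0,\dots,2E\}$, find all $l$ such that $a_i+b_j\le c_l$ for some $i+j=l$.

Put $\Pi=2E+1$, $V=6E+2$, $\theta=2E$ and $K=2u$. Cut both sequences into $u$ parts of length $u$, numbered from $0$. Part $I$ of the first sequence gets a function on $\{0,\dots,u\}$ with two states.

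- *On*: $f(0)=\Pi$ and $f(i)=a_{Iu+i-1}$ for $i\ge1$.
- *Off*: $f(0)=0$ and $f(i)=a_{Iu+i-1}+\Pi$ for $i\ge1$.

Switching the state takes two modifications. The parts of the second sequence are treated alike. There is one further function $f^*$ on $\{0,\dots,2u-2\}$. Thus $r=2u+1$ and $k=6u+2$.

For each $\sigma=0,\dots,2u-2$, use $O(u)$ modifications to set
$$f^*(y)=2E-c_{l(y)},\qquad l(y)=\sigma u+2u-2-y .$$
For each pair of parts with $I+J=\sigma$, switch exactly these two on. Then $\Phi\le\theta$ if and only if these parts contain entries with $a_i+b_j\le c_{i+j}$.

If the test succeeds, find a responsible $y$ by binary search, temporarily adding $\Pi$ to $f^*$ on a suffix of its domain. Record $l(y)$, exclude it for the current $\sigma$ by adding $\Pi$ to $f^*(y)$, and test again. Move to the next pair of parts when the test fails. All function values stay at most $V$.

For each $\sigma$ there are at most $u$ pairs of parts and at most $2u-1$ exclusions. So the whole computation takes $n=\tilde O(u^2)=\tilde O(N)$ insertions, with $k=O(\sqrt N)$. Its time is $\tilde O(N^{1-\varepsilon/2}\cdot N)$. ■

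In particular, removing the factor $\sqrt W$ from Theorem 7, even for three types, would give time $\tilde O(N^{7/4})$ for general (min,+) convolution. This would go far beyond the recent first truly subquadratic algorithm [2].
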